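# Minimax Estimation of Densities That Differ by Unknown Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n\ge3$ observations are drawn from each of $Q$ arbitrary translates of one unknown density $f$. This manuscript finds the minimax mean integrated squared error for $f$, up to constants and for every $n$ and $Q$, on two classes of known smoothness $s>1$ and sufficiently large known radius. On both, the pooled rate $(nQ)^{-2s/(2s+1)}$ is attainable exactly when $Q=O(n^{s-1/2})$. On the first class, which has sub-Gaussian tails, further units help only logarithmically. The second class has six moments and a characteristic function of exact order $|t|^{-s-1/2}$ with bounded logarithmic derivative. There the risk reaches a plateau and then passes through two more polynomial phases. For fixed $n$ its order is $Q^{-2s/(4s+3)}$, against $Q^{-2s/(4s+2)}$ if $f$ is known to be symmetric.

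**Keywords**: pooled density estimator, repeated measurements, Kotlarski's problem, minimax rate

# 1 Introduction

Data often consist of many short samples whose densities $f_1,\dots,f_Q$ are believed to share a shape. Ker and Ergün (2004) shrink the separate kernel estimates toward their average, and show that this reverts asymptotically to the separate estimates when the densities differ. They set aside, as the favorable case, densities that an estimable transformation reduces to a single one. We ask how much pooling can achieve in that case.

The simplest such transformation is a shift, $f_i=f(\cdot-\theta_i)$. With known shifts there would be $nQ$ observations from $f$. Each shift, however, must be learned from $n$ observations no matter how large $Q$ is, as in Neyman and Scott (1948).

The same model describes repeated measurements with an unknown error density. Kotlarski (1967) showed that the differences of three replicates identify $f$ up to location if its characteristic function has no zeros. Hall and Yao (2003) and Neumann (2007) give consistent estimators. Li and Vuong (1998), Comte and Kappus (2015), and Kurisu and Otsu (2022) give upper bounds for fixed $n$ under conditions on the distribution of the shifts. Horowitz and Markatou (1996) and Delaigle et al. (2008) use symmetry of $f$, which removes the need to estimate a phase. Bigot and Gadat (2010) and Bigot et al. (2013) obtain minimax results for shifted curves and intensities when the density of the shifts is known. We know of no matching upper and lower bounds for an asymmetric $f$ with unrestricted shifts, even when $n=3$.

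We prove such bounds for all $n\ge3$ and $Q\ge1$, on the two classes described in the abstract. The rate is $T^{-2s}$, where $T$ is the highest recoverable frequency. Alignment errors of order $n^{-1/2}$ scramble frequencies much above $\sqrt n$, and under smoothness and tail conditions alone this barrier moves only logarithmically with $Q$. When the characteristic function decays at an exact polynomial rate, products at neighboring frequencies can carry the phase across the barrier. Their errors accumulate like a random walk, and we prove that this cost is unavoidable.

Section 2 defines the estimators, Section 3 proves the bounds, and Section 4 compares the rates.

# 2 The Estimators

We observe
$$X_{ij}=\theta_i+\varepsilon_{ij},\qquad i\le Q,\quad j\le n,\quad n\ge3 .$$
The $\theta_i$ are arbitrary real numbers. The errors are independent with a common density $f$ of mean zero and characteristic function $\varphi$. Fix $s>1$ and put $\beta=s+1/2$. The class $\mathcal F$ is defined by
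$$\int e^{x^2/A}f(x)\,dx\le2,\qquad \int_{|t|>T}|\varphi|^2\le AT^{-2s}\quad(T\ge1),$$
and the class $\mathcal G$ by
$$\int x^6f(x)\,dx\le A,\qquad A^{-1}\le(1+|t|)^{\beta}|\varphi(t)|\le A,\qquad|\varphi'|\le A|\varphi| .$$
For suitable $A$, the class $\mathcal F$ contains any given centered, compactly supported density with $s$ square integrable derivatives. The class $\mathcal G$ contains the centered gamma density of shape $\beta$ and, for $s=3/2$, centered asymmetric Laplace densities. On both classes the sixth moment and $\int t^2|\varphi|^2$ are bounded, and $\int_{|t|>T}|\varphi|^2=O(T^{-2s})$.

The minimax risk of a class $\mathcal C$ is
$$R(\mathcal C)=\inf_{\hat f}\ \sup_{f\in\mathcal C}\ \sup_{\theta\in\mathbb R^Q}E\int(\hat f-f)^2 .$$
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $s$ and $A$. With $\kappa=Q/n^{s-1/2}$, define
$$T_0=(nQ)^{\frac1{2s+1}},\quad T_1=\sqrt{n\log(e+\kappa)},\quad T_2=(n^{5/2}Q)^{\frac1{4s+2}},\quad T_3=(n^{7/2}Q)^{\frac1{4s+3}} .$$

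Both estimators below estimate $\varphi$ up to a cutoff, extend the estimate by conjugate symmetry, and invert it. They use only differences within units, so their risks do not depend on $\theta$.

## 2.1 Correcting for the Estimated Shifts

The variable $X_{i1}-(X_{i2}+X_{i3})/2$ has characteristic function $\Phi(t)=\varphi(t)\varphi(-t/2)^2$. Choose $t_0\in(0,1]$, depending only on $A$, so that $\varphi$ and $\Phi$ are within $1/2$ of one on $[-t_0,t_0]$. On this interval put $L=\log\varphi$ and $G=\log\Phi$. Then $|G''|\le C_0$ for a known $C_0$, and $G''(t)=L''(t)+\frac12L''(-t/2)$. Hence
$$L''(t)=\sum_{k\ge0}(-\tfrac12)^kG''\big((-\tfrac12)^kt\big),\qquad L(0)=L'(0)=0.\tag{1}$$
This type of inversion comes from Hall and Yao (2003).

Let $\hat\Phi$ be the empirical version of $\Phi$. Define $\hat L$ by (1), replacing $G''$ with $\hat\Phi''/\hat\Phi-(\hat\Phi'/\hat\Phi)^2$ projected on the disc of radius $C_0$. Use zero where $\hat\Phi$ vanishes.

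In each unit take three disjoint groups of $m=\lfloor n/3\rfloor$ observations. Subtract the mean of the third group, $\theta_i+\bar\varepsilon_i$, from the other two, and let $Z_i$ and $Z_i'$ be their empirical characteristic functions. With $\psi(t)=\varphi(-t/m)^m$,
$$EZ_i(t)=\varphi(t)\psi(t),\qquad EZ_i(t)\overline{Z_i'(u)}=\varphi(t)\overline{\varphi(u)}\,\psi(t-u).\tag{2}$$
For $|t|\le t_0m$ put $\hat\psi(t)=\exp\{m\hat L(-t/m)\}$. The *direct estimator* is
$$\hat\varphi(t)=\frac1{Q\hat\psi(t)}\sum_iZ_i(t).$$

## 2.2 Chaining Across Frequencies

The second identity in (2) remains informative at high frequencies as long as $|t-u|\lesssim\sqrt n$. Recovering phases through such products is the idea of Knox and Thompson (1974) in optics; see also frequency marching in Bendory et al. (2018). We pass whole blocks of frequencies along the chain and use distinct units at distinct links.

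Let $W=t_0\sqrt m/2$, $I_k=[kW,(k+1)W)$, and $K=\lfloor T/W\rfloor$ for a cutoff $T$. Let $P_k$ project $L^2(I_k)$ onto the step functions on $D=\lceil AW\rceil$ equal cells. Write $\nu(y)=y/\|y\|$, and let $\nu(0)$ be the positive constant function of norm one.

Divide the units into three batches of size $q=\lfloor Q/3\rfloor$. The first supplies $\hat\psi$, the direct estimator $\hat\varphi$ on $I_0\cup I_1$, and $x_1=\nu(P_1\hat\varphi)$. For a unit $i$ in another batch and $k\ge2$, let $M_{ik}:L^2(I_{k-1})\to L^2(I_k)$ have kernel
$$M_{ik}(t,u)=Z_i(t)\overline{Z_i'(u)}\big/\hat\psi(t-u).$$
The second batch gives
$$x_k=\nu\Big(\sum_{i_2,\dots,i_k\text{ distinct}}(P_kM_{i_kk})\cdots(P_2M_{i_22})\,x_1\Big).$$
On $I_k$, $2\le k\le K$, the *chain estimator* is
$$\hat\varphi=\sqrt{\max(\hat e_k,0)}\ \nu\Big(\sum_iM_{ik}x_{k-1}\Big),\qquad \hat e_k=\frac1q\sum_i\operatorname{Re}\int_{I_k}Z_i\overline{Z_i'},$$
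where both sums run over the third batch.

# 3 Some Minimax Properties

## 3.1 Upper Bounds

**Lemma 1.** *On either class, for $0<T\le t_0m$, the direct estimator satisfies*
$$E\int_{-T}^T|\hat\varphi-\varphi|^2\lesssim e^{CT^2/n}\,\frac{1+T}{nQ}.\tag{3}$$
*Both minimax risks are therefore $\lesssim(T_0\wedge T_1\wedge n)^{-2s}$.*

*Proof.* The sixth moment and the Sobolev inequality give $E\|\hat\Phi-\Phi\|_{C^2}^2\lesssim E\|\hat\Phi-\Phi\|_{H^3}^2\lesssim1/Q$ on $[-t_0,t_0]$. The error in estimating $G''$ is bounded. It is also $O(\|\hat\Phi-\Phi\|_{C^2})$ when this norm is at most $1/4$. By (1), $\Delta=\sup|\hat L''-L''|$ satisfies $\Delta\lesssim1$ and $E\Delta^2\lesssim1/Q$. Integrating twice,
$$|1/\hat\psi(t)|\le e^{Ct^2/m},\qquad|\psi(t)/\hat\psi(t)-1|\le\Delta\,(t^2/m)\,e^{Ct^2/m}.\tag{4}$$
Conditioning on $\bar\varepsilon_i$ gives $\operatorname{Var}Z_i(t)\lesssim(1+t^2|\varphi(t)|^2)/n$. Now write
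$$\hat\varphi-\varphi=\Big(Q^{-1}\sum_iZ_i-\varphi\psi\Big)\Big/\hat\psi+\varphi\,(\psi/\hat\psi-1).$$
Then (3) follows from (4) and $\int t^2|\varphi|^2\lesssim1$.

Take $T=c(T_0\wedge T_1\wedge n)$ with $c$ small. If $\kappa\le1$, the exponential in (3) is bounded and $T^{2s+1}\le nQ$. If $\kappa>1$, the exponential is $O(\sqrt\kappa)$ and $T^{2s+1}\lesssim n^{s+1/2}\sqrt\kappa=nQ/\sqrt\kappa$. In both cases (3) is $O(T^{-2s})$, as is the truncation error. ∎

For extremely large $Q$, a member of $\mathcal F$ must be recovered beyond possible zeros of $\varphi$. A minimum distance estimator does this.

**Lemma 2.** *If $\lambda=\log(e+Q)>n$, then $R(\mathcal F)\lesssim(n\lambda)^{-s}$.*

*Proof.* For $r\in\{1,m\}$ let
$$\Phi_r(u,v)=\varphi(r(u+v))\varphi(-u)^r\varphi(-v)^r .$$
This is the characteristic function of the pair obtained by subtracting from $rX_{i1}$ the sums of two disjoint groups of $r$ other observations. By the Sobolev inequality with two derivatives, its empirical version has mean squared uniform error $O(\lambda n^4/Q)$ on $[0,\sqrt\lambda]^2$. Both errors are thus at most $Q^{-1/4}$, except with probability $O(\lambda^5Q^{-1/2})$.

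From a countable $L^1$-dense subset of $\mathcal F$, choose the first $\tilde f$ that fits both empirical functions within $2Q^{-1/4}$. Use zero if there is none. The loss is bounded, so the exceptional event contributes $O(\lambda^{-2s})$. Off that event the functions $\Phi_r$ of $f$ and $\tilde f$ differ by at most $\delta=3Q^{-1/4}$.

We use Cartan's estimate (Levin, 1996, Lecture 11). If $F$ is entire and $F(0)=1$, then
$$\log|F(z)|\ge-C\log\max_{|w|=2eU}|F(w)|$$
on $|z|\le U$, outside discs whose radii sum to at most $U/10$. Here $C$ is absolute. We have $|\varphi(z)|\le2e^{A|z|^2/4}$, and $|L(u)|\lesssim u^2$ on $[-t_0,t_0]$. So for every $U>0$, $|\varphi|\ge e^{-CU^2}$ on $[0,U]$ outside a set of measure at most $U/5$.

Apply this with $U\wedge w$ in place of $U$. It shows that each $w\in(0,3U/2]$ equals $u+v$ for some $u,v\in[0,U]$ at which $|\varphi|\ge e^{-CU^2}$. Put $\rho(U)=\sup_{|t|\le U}|\tilde\varphi-\varphi|$. Comparing the two values of $\Phi_r(u,v)$ gives
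$$\rho(3rU/2)\le e^{CrU^2}\{\delta+2r\rho(U)\},\qquad U\le\sqrt\lambda.\tag{5}$$

Iterate (5) $k$ times with $r=1$, starting from $(2/3)^kU$. Both means are zero, so $\rho(u)\lesssim u^2$, and we obtain
$$\rho(U)\lesssim e^{CU^2}\{(8/9)^k+2^k\delta\}.$$
Choosing $2^k\asymp Q^{1/8}$ gives $\rho(U)\lesssim e^{CU^2}Q^{-1/48}$. Now use (5) with $r=m$ and $U=c\sqrt{\lambda/n}$, with $c$ small. Then $\rho(T)\lesssim Q^{-1/100}$ at $T=mU\asymp\sqrt{n\lambda}$. The loss is $O(TQ^{-1/50}+T^{-2s})=O((n\lambda)^{-s})$. ∎

**Lemma 3.** *There are constants $c_1,C_1$ such that, if $T_2\wedge T_3\ge C_1\sqrt n$, the chain estimator with $T=c_1(T_2\wedge T_3)$ has risk $\lesssim T^{-2s}$ on $\mathcal G$.*

*Proof.* Take $c_1$ small and $C_1=1/c_1$. Then $T\ge\sqrt n$ and $K\ge2$. Also $K^{4s+2}\lesssim c_1Q$, so $K\le q/2$.

Let $\varphi_k$ be the restriction of $\varphi$ to $I_k$. For $k\ge1$ put
$$e_k=\|\varphi_k\|^2\asymp W(kW)^{-2\beta},\qquad d_k=\|P_k\varphi_k\|,\qquad u_k=P_k\varphi_k/d_k .$$
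The cells have length at most $1/A$ and $|\varphi'|\le A|\varphi|$. Poincaré's inequality gives $\|\varphi_k-P_k\varphi_k\|\le\|\varphi_k\|/\pi$, so $d_k^2\asymp e_k$. Define
$$\zeta_k=\frac{(kW)^{4s+2}}{n^3Q}\asymp\frac1{n^2Qe_k^2}.$$
Since $W\asymp\sqrt n$,
$$W\zeta_k\asymp(kW/T_2)^{4s+2},\qquad k\zeta_k\asymp(kW/T_3)^{4s+3}.\tag{6}$$
Both quantities are $O(c_1)$ for $k\le K$.

*Step 1: the noise.* Given $\bar\varepsilon_i$, the functions $Z_i$ and $Z_i'$ are independent and identically distributed. For $b$ supported in $[W,(K+1)W]$ and $t\ge W$, Plancherel's theorem and $s>1$ give
$$E\Big(\Big|\int Z_ib\Big|^2\,\Big|\,\bar\varepsilon_i\Big)\le\Big(\frac{2\pi\|f\|_\infty}m+\int_W^\infty|\varphi|^2\Big)\|b\|^2\lesssim\frac{\|b\|^2}n,\qquad E\big(|Z_i(t)|^2\,\big|\,\bar\varepsilon_i\big)\lesssim\frac1n.\tag{7}$$
Here $f$ is bounded because $\varphi$ is integrable. Taking tensor products, the second moment operator of $Z_i\otimes\overline{Z_i'}$ on these frequencies is at most $Cn^{-2}$ times the identity.

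Condition on the first batch. Consider the $D\times D$ matrices $B_{ij}=P_jM_{ij}P_{j-1}/(d_jd_{j-1})$, with means $\bar B_j$, and let $N_{ij}=B_{ij}-\bar B_j$. By (2) and (4), $\bar B_j$ is within $\eta=C\Delta$ of $u_ju_{j-1}^*$ in Hilbert–Schmidt norm.

The rectangles $I_j\times I_{j-1}$ are disjoint, and $1/\hat\psi(t-u)$ is bounded on them. Hence the covariance of the whole vector $N_i=(N_{ij})_j$ is at most the diagonal operator equal to $CQ\zeta_j$ on component $j$.

*Step 2: the chain.* We have $x_k=\nu(y_k)$, where $y_k$ is the average of $B_{i_kk}\cdots B_{i_22}x_1$ over distinct indices. Suppose $k\eta\le1$. Then
$$\|Ey_k-u_k\|\le\|x_1-u_1\|+(1+\eta)^k-1\le\|x_1-u_1\|+2k\eta .$$

Expand $y_k-Ey_k$ according to the nonempty set $S\subset\{2,\dots,k\}$ of positions that carry noise. Let $\Gamma_S$ be the coefficient tensor of the corresponding multilinear map. Group the terms by the set $J$ of units supplying the noise. Different sets $J$ give uncorrelated terms.

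For $|J|=l$, the term is linear in $\bigotimes_{i\in J}N_i$. Its coefficient is $(q-l)!/q!$ times a sum of copies of the $\Gamma_S$, one for each $S$ of size $l$ and each bijection $J\to S$. These copies lie in distinct blocks of the tensor product. Apply the tensor power of the diagonal bound from Step 1, sum over $J$, and use $(q-l)!/q!\le(2/q)^l$. This gives
$$E\|y_k-Ey_k\|^2\le\sum_{S\ne\emptyset}\|\Gamma_S\|^2\prod_{j\in S}C\zeta_j .$$

The tensor $\Gamma_S$ is the tensor product of the vector entering the first noise position and the matrices following each noise position. Each such matrix is a product of means, unless $j+1\in S$ or $j=k$. In that case it is the identity, whose squared Hilbert–Schmidt norm is $D$. Since $(1+\eta)^k\le e$,
$$\|\Gamma_S\|^2\le e^2D^{\#\{j\in S:\ j+1\in S\text{ or }j=k\}} .$$

By (6) we may assume $CD\zeta_k\le1/2$. Split $S$ into maximal runs of consecutive integers. The possible runs ending at $j<k$ have total weight at most $2C\zeta_j$, and those ending at $k$ have total weight at most $2CD\zeta_k$. Therefore
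$$E\|y_k-Ey_k\|^2\le e^2\Big\{(1+2CD\zeta_k)\prod_{j<k}(1+2C\zeta_j)-1\Big\}\lesssim(W+k)\zeta_k .$$

For a unit vector $u$ we have $\|\nu(y)-u\|\le2\|y-u\|$. If $k\eta>1$, then trivially $\|x_k-u_k\|\le2k\eta$. Averaging over the first batch and using (3) for $x_1$ gives
$$E\|x_k-u_k\|^2\lesssim\frac W{nQe_1}+\frac{k^2}Q+(W+k)\zeta_k.\tag{8}$$

*Step 3: the risk.* Condition on the first two batches. The vector $\sum_iM_{ik}x_{k-1}/(qd_{k-1}\sqrt{e_k})$ has mean within $\|x_{k-1}-u_{k-1}\|+C\eta$ of $\varphi_k/\sqrt{e_k}$. By (7) its variance is $O(W\zeta_k)$. Likewise $\hat e_k$ is unbiased for $e_k$ with variance $O(W/(n^2Q))$, so
$$E\big(\sqrt{\max(\hat e_k,0)}-\sqrt{e_k}\big)^2\le\operatorname{Var}(\hat e_k)/e_k\lesssim e_kW\zeta_k .$$
Thus $E\int_{I_k}|\hat\varphi-\varphi|^2$ is at most $Ce_k$ times the right side of (8).

Since $s>1$, we have $\sum_{k\ge1}k^2e_k\lesssim e_1\lesssim1/n$. Adding the first two blocks and the truncation error, (6) bounds the risk by a constant times
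$$\frac W{nQ}+\sum_{k=2}^Ke_k(kW/T)^{4s+2}+T^{-2s}\lesssim\frac1{\sqrt n\,Q}+T^{-2s}.$$
Finally, $T^{2s}\le n^{5/2}Q/T^{2s+2}\le\sqrt n\,Q$. ∎

## 3.2 Lower Bounds

Let $\gamma$ be the standard normal density. Consider real periodic functions $a(x)=\sum_{l\ne0}a_le^{ilx}$ such that
$$\sum|a_l|\le\tfrac14,\qquad\sum l^2|a_l|^2\le1,\tag{9}$$
and write $\|a\|^2=\sum|a_l|^2$. The density
$$f_a=\gamma\,\Big(1+a-\int\gamma a\Big)$$
lies between $\gamma/2$ and $3\gamma/2$. Restricting the integral to one period shows that
$$\int(f_a-f_{\tilde a})^2\gtrsim\|a-\tilde a\|^2.\tag{10}$$

Let $\mathbb P_a$ be the law of one unit when the errors have density $f_a$ and the shift is $N(0,v/n)$. The absolute constant $v\le1$ is chosen below. The next lemma shows that the data mainly reveal products of coefficients whose frequencies nearly sum to zero. Its first step, Jensen's inequality followed by a tensor expansion, is modeled on Bandeira et al. (2020).

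**Lemma 4.** *Let $a,\tilde a$ satisfy (9) and have the same coefficients for $|l|\le\Lambda$, where $0\le\Lambda\le\sqrt n$. Let $h,\tilde h$ be their parts with $|l|>\Lambda$, and suppose $n\|h\|^2\le1$. Then*
$$\chi^2(\mathbb P_{\tilde a},\mathbb P_a)\le\sum_{k\ge1}\frac{(Cn)^k}{k!}\sum_{l\in\mathbb Z^k}\omega(l_1+\dots+l_k)\Big|\prod_j\tilde h_{l_j}-\prod_jh_{l_j}\Big|^2,\tag{11}$$
*where $\omega(p)=\exp\{-c\min(p^2/n,|p|/\Lambda)\}$. For $\Lambda=0$ the second entry of the minimum is omitted.*

*Proof.* *Step 1: a product reference density.* Write $f_a=\gamma F$, with $F$ periodic and $1/2\le F\le3/2$. By Jensen's inequality the density of $\mathbb P_a$ is at least $g_0^{\otimes n}$, where
$$g_0=e^{-v/(2n)}\gamma\bar F,\qquad\bar F=\exp E\log F(\cdot-\theta).$$
Let $V=E\{F(\cdot-\theta)-F\}^2$. By (9), $\int\gamma V\lesssim1/n$. Taylor's theorem gives
$$|\bar F-F|\lesssim\sqrt V,\qquad0\le EF(\cdot-\theta)-\bar F\lesssim V .$$
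Moreover $\int\gamma\,EF(\cdot-\theta)$ is the mean of $F$ under $N(0,1+v/n)$, which is $1+O(1/n)$. So $z=\int g_0$ is $1+O(1/n)$ and is bounded away from zero. Hence $z^{-n}\lesssim1$.

Put $g=g_0/z\asymp\gamma$ and $H=L^2(dx/g)$. Identifying laws with their densities,
$$\|f_a-g\|_H\lesssim n^{-1/2},\qquad\chi^2(\mathbb P_{\tilde a},\mathbb P_a)\lesssim\|\mathbb P_{\tilde a}-\mathbb P_a\|^2_{H^{\otimes n}}.$$
In $H$, the unit vector $g$ is orthogonal to every function with integral zero.

*Step 2: expansion.* For complex $\theta$ let $\gamma_\theta=\gamma(\cdot-\theta)$, and for periodic $y$ let $J_\theta y=\gamma_\theta\,(y-\int\gamma_\theta y)$. We have
$$|\gamma_\theta(x)|^2/\gamma(x)=e^{|\theta|^2}\gamma(x-2\operatorname{Re}\theta).$$
So the vector $\gamma_\theta\in H$ and the operator $J_\theta$ from periodic $L^2$ functions into $H$ are entire in $\theta$. They and their derivatives have norm at most $Ce^{C|\theta|^2}$. Also $\int J_\theta y=0$.

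Let $U_\theta$ multiply the $l$th Fourier coefficient by $e^{-il\theta}$, and set $p_\theta=\gamma_\theta+J_\theta U_\theta(a-h)$. For real $\theta$,
$$f_a(\cdot-\theta)=p_\theta+J_\theta U_\theta h,\qquad f_{\tilde a}(\cdot-\theta)=p_\theta+J_\theta U_\theta\tilde h .$$
On the strip $|\operatorname{Im}\theta|\le1/\Lambda$, condition (9) bounds $U_\theta(a-h)$ and its derivative by $e$ in norm. Thus $r_\theta=p_\theta-g$ has integral zero and satisfies
$$\|r_\theta\|_H\lesssim n^{-1/2}+|\theta|e^{C|\theta|^2}.$$

Let $\Psi_k(\theta)y$ be the sum, over all sets of $k$ coordinates, of the tensor with $J_\theta^{\otimes k}y$ in those coordinates and $p_\theta$ in each of the others. If $\pi_n$ is the density of the shift, then
$$\mathbb P_{\tilde a}-\mathbb P_a=\sum_{k=1}^n\int\pi_n(\theta)\,\Psi_k(\theta)\,U_\theta^{\otimes k}(\tilde h^{\otimes k}-h^{\otimes k})\,d\theta.\tag{12}$$
Substitute $p_\theta=g+r_\theta$ in $\Psi_k$. Terms with $g$ in different sets of coordinates are orthogonal. On the strip, therefore,
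$$\begin{aligned}\|\Psi_k(\theta)\|^2&\le\|J_\theta\|^{2k}\sum_j\binom n{k+j}\binom{k+j}k^2\|r_\theta\|^{2j}\\&\le\|J_\theta\|^{2k}\,2^k\binom nk(1+2\|r_\theta\|^2)^n\le\frac{(Cn)^k}{k!}e^{C_2n|\theta|^2}.\end{aligned}$$
The constant $C_2\ge1$ does not depend on $v$. Take $v=1/(2C_2)$. Then, for real $y$,
$$\int|\pi_n(\theta+iy)|\,e^{C_2n|\theta+iy|^2/2}\,d\theta\lesssim e^{C_3ny^2}.$$

*Step 3: moving the contour.* Split $\tilde h^{\otimes k}-h^{\otimes k}$ according to the total frequency $p=l_1+\dots+l_k$. Use one piece for $|p|<\sqrt n$, and pieces $P\le\pm p<2P$ for $P=2^j\sqrt n$, $j\ge0$.

For a piece of the second kind, move the integral in (12) to $\operatorname{Im}\theta=\mp y$, where $y=\min\{P/(2C_3n),1/\Lambda\}$. This is allowed because the integrand is analytic with Gaussian decay. On the new contour $U_\theta^{\otimes k}$ contracts the piece by $e^{-Py}$, and
$$e^{C_3ny^2-Py}\le e^{-Py/2}\le\omega(2P)$$
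if $c$ is small. The integral thus has norm at most $\{(Cn)^k/k!\}^{1/2}\omega(2P)$ times the norm of the piece. The central piece stays on the real line, and there $\omega\gtrsim1$.

Since $\Lambda\le\sqrt n$, we have $\sum_j\omega(2^j\sqrt n)\lesssim1$. Apply the Cauchy–Schwarz inequality over the pieces, and then over $k$ with weights $2^{-k}$. This gives (11). ∎

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose densities indexed by $\{0,1\}^M$ have squared distances at least $\tau$ times the Hamming distance, and the data laws at neighboring vertices have bounded Kullback–Leibler divergence. Then the minimax risk is $\gtrsim M\tau$. The supremum over the shifts dominates any average over them, so it suffices to check $Q\chi^2(\mathbb P_{\tilde a},\mathbb P_a)\lesssim1$.

**Lemma 5.** *There is $A_0(s)$ such that the following hold for $A\ge A_0(s)$.*

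*(i) Both minimax risks are $\gtrsim T_0^{-2s}+(T_1\vee T_2)^{-2s}$, even when restricted to symmetric densities.*

*(ii) If $T_3<T_2$, then $R(\mathcal G)\gtrsim T_3^{-2s}$.*

*(iii) $R(\mathcal F)\gtrsim\{n\log(e+Q)\}^{-s}$.*

*Proof.* For (i) and (ii), start from $a_l=c_*|l|^{-\beta}$ with $c_*=c_*(s)$ small. Put
$$\Lambda=\sqrt{n/\log n},\qquad w_l=4c_*^2|l|^{-2\beta}\,1\{|l|>\Lambda\}.$$
Every perturbation used in (i) and (ii) satisfies (9) and $|h_l|^2\le w_l$. Because $s>1$ and $\Lambda\le\sqrt n$,
$$n\sum w_l\le1,\qquad\sum l^2w_l\le1,\qquad\sum_p\omega(p)\lesssim\sqrt n,\qquad\sum_pp^2\omega(p)\lesssim n^{3/2}.\tag{13}$$

(i) For each integer $t\in[T,2T)$, where $T$ is a positive integer, either keep or double the pair $a_{\pm t}$. The resulting densities are symmetric, and
$$\varphi(u)=\sum_{l\in\mathbb Z}b_le^{-(u+l)^2/2},\qquad b_l\asymp(1+|l|)^{-\beta},\tag{14}$$
with $b_l>0$ and constants depending only on $s$. Hence they belong to both classes when $A$ is large. By (10), Assouad's lemma gives the bound $T\cdot T^{-2\beta}=T^{-2s}$ whenever its divergence condition holds.

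With all shifts zero, the divergence is $O(nQT^{-2s-1})$. So $T=\lceil T_0\rceil$ is allowed.

Now use random shifts and $T\ge\sqrt n$. Consider neighbors that differ at $\pm t$. A nonzero term of (11) has an index equal to $\pm t$, and its squared difference is at most $\prod w_{l_j}$. At the cost of a factor $2k$, take $l_1=t$. By (13), the terms with $|p|\ge T/2$ sum to $O(nT^{-2\beta}\omega(T/2))$.

If $|p|<T/2$, another index has modulus at least $T/(2k)$. At the cost of a factor $k$, let it be $l_2$. Then $w_{l_2}\lesssim k^{2\beta}T^{-2\beta}$, and summing $\omega$ over $l_2$ gives $O(\sqrt n)$. The other indices are summed by (13), and $1/k!$ absorbs $C^k$ and the powers of $k$. Thus
$$Q\chi^2\lesssim QnT^{-2\beta}\omega(T/2)+Qn^{5/2}T^{-4\beta}\le\kappa\,\omega(T/2)+(T_2/T)^{4s+2}.$$

Take $T=\lceil C_4(T_1\vee T_2)\rceil$. Then $T^2/n\ge C_4^2\log(e+\kappa)$. Also $T/\Lambda\gtrsim C_4\log(e+\kappa)$. For $\kappa\le n^{2s}$ this follows from $T\ge C_4T_1$, and for $\kappa>n^{2s}$ from $T_2/\sqrt n\ge\kappa^{1/(8s+4)}$. So $Q\chi^2\lesssim1$ when $C_4$ is large.

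(ii) Here $T_3>n$, because $T_3^{4s+3}=nT_2^{4s+2}$. Let $T=C_5T_3$ with $C_5$ large, and turn the phase slowly:
$$\tilde a_l=a_le^{i\alpha(l)},\qquad\alpha(t)=\operatorname{sign}(t)\min\{1,(|t|-T)_+/T\}.$$
The function $\alpha$ is odd and has Lipschitz constant $1/T$. The new characteristic function is a sum of the form (14) with factors $e^{i\alpha(l)}$ inserted. It therefore equals $e^{i\alpha(-u)}$ times such a sum, plus $O(T^{-1}(1+|u|)^{-\beta})$. Its derivative is $O((1+|u|)^{-\beta})$.

The mean of $f_{\tilde a}$ is $O(e^{-T^2/4})$. Centering changes $f_{\tilde a}$ by this order in $L^2$ and can be absorbed in the shifts. The centered density lies in $\mathcal G$, and by (10) its squared distance from $f_a$ is $\gtrsim T^{-2s}$.

In a nonzero term of (11) some index exceeds $T$ in modulus. At the cost of a factor $k$, let it be $l_1$. The terms with $|p|\ge T/2$ sum to $O(\omega(T/2))$. In the others we may again take $|l_2|\ge T/(2k)$, and
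$$\Big|\sum_j\alpha(l_j)\Big|\le\frac{|l_1+l_2|+\sum_{j\ge3}|l_j|}T\le\frac{|p|+2\sum_{j\ge3}|l_j|}T .$$
The squared difference in (11) is then at most
$$4kT^{-2}\Big(p^2+\sum_{j\ge3}l_j^2\Big)\prod_jw_{l_j}.$$
Sum first over $l_2$, then over $|l_1|>T$, and then over the remaining indices, using (13). The result is
$$\chi^2\lesssim\omega(T/2)+n^2\,T^{-2}\,T^{-2\beta}\,T^{1-2\beta}\,n^{3/2}=\omega(T/2)+n^{7/2}T^{-4s-3}.$$
Since $T\ge n$, we have $\omega(T/2)\le e^{-c\sqrt T}$, while $Q\le T^{4s+3}$. So $Q\chi^2\lesssim1$, and Assouad's lemma applies with $M=1$.

(iii) Take $\Lambda=0$, $a=2c_*T^{-s}\cos(Tx)$ and $\tilde a=-a$, with $T=\lceil C_6\sqrt{n\log(e+Q)}\rceil$. Both densities are symmetric and have $\int|t|^{2s}|\varphi|^2\lesssim1$, so they lie in $\mathcal F$. Their squared distance is $\gtrsim T^{-2s}$. Only odd $k$ contribute to (11), and then the total frequency is an odd multiple of $T$. Hence $\chi^2\lesssim e^{-cT^2/n}\le1/Q$ for large $C_6$. ∎

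## 3.3 The Minimax Rates

The lemmas combine to give the main result.

**Theorem 1.** *Let $s>1$ and $A\ge A_0(s)$. For all $n\ge3$ and $Q\ge1$,*
$$R(\mathcal F)\asymp\min\{T_0,T_1\}^{-2s},\qquad R(\mathcal G)\asymp\min\big\{T_0,\ \max(T_1,\ T_2\wedge T_3)\big\}^{-2s},$$
*with constants depending only on $s$ and $A$.*

*Proof.* For $\mathcal F$, the upper bound is Lemma 1 if $T_1\le n$ and Lemma 2 otherwise. If $Q\le n^{2s-3/2}$, then $T_2\le\sqrt n\le T_1$, and Lemma 5(i) gives the lower bound. Otherwise $\kappa\ge Q^{(s-1)/(2s-3/2)}$, so $\log(e+\kappa)\asymp\log(e+Q)$, and parts (i) and (iii) give it.

For $\mathcal G$, the lower bound follows from parts (i) and (ii). For the upper bound, note that $T_1>n$ implies $T_1\le\log(e+Q)\lesssim T_2\wedge T_3$. If $T_2\wedge T_3\ge C_1\sqrt n$, the better of Lemmas 1 and 3 therefore suffices. If not, then $T_2\wedge T_3\lesssim T_1\lesssim n$, and Lemma 1 suffices. ∎

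Each of the four frequencies has a direct meaning. Sampling noise alone would stop recovery at $T_0$. Misalignment stops the direct estimator at $T_1$. At $T_2$ a single link of the chain is lost in noise. At $T_3$ the phase errors accumulated over the links reach order one. When $T_3$ is much smaller than $T_2$, this happens although every link is accurate.

# 4 Comparison of Rates

Table 1 writes out Theorem 1. In it, $Q_1=n^{2s-3/2}(\log n)^{2s+1}$.

Table 1: Order of the minimax risk

| Number of units | Class $\mathcal F$ | Class $\mathcal G$ |
|---|---|---|
| $Q\le n^{s-1/2}$ | $(nQ)^{-2s/(2s+1)}$ | $(nQ)^{-2s/(2s+1)}$ |
| $n^{s-1/2}\le Q\le Q_1$ | $\{n\log(e+\kappa)\}^{-s}$ | $\{n\log(e+\kappa)\}^{-s}$ |
| $Q_1\le Q\le n^{4s-1/2}$ | $(n\log Q)^{-s}$ | $(n^{5/2}Q)^{-2s/(4s+2)}$ |
| $Q\ge n^{4s-1/2}$ | $(n\log Q)^{-s}$ | $(n^{7/2}Q)^{-2s/(4s+3)}$ |

The first row is the rate for known shifts, and it persists exactly when $\kappa$ stays bounded. For $s=2$, the smoothness considered by Ker and Ergün, the samples are thus worth one sample of size $nQ$ only up to $Q\asymp n^{3/2}$. From there to $Q\asymp n^{5/2}$, the risk improves by no more than a logarithmic factor on either class.

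Symmetry is often assumed for convenience in repeated measurement models. It also changes the optimal exponent.

**Corollary 1.** *Let $s>1$ and $A\ge A_0(s)$, and fix $n\ge3$. As $Q\to\infty$, $R(\mathcal G)$ has order $Q^{-2s/(4s+3)}$. The minimax risk over the symmetric members of $\mathcal G$ has order $Q^{-2s/(4s+2)}$.*

*Proof.* The first claim is Theorem 1, and the symmetric lower bound is Lemma 5(i). For symmetric $f\in\mathcal G$, $\varphi$ is positive and $\varphi(t)^2=E\cos t(X_{i1}-X_{i2})$. As in Horowitz and Markatou (1996), estimate $\varphi$ by the square root of the empirical mean, truncated at zero. Its mean squared error is at most $1/(Q\varphi(t)^2)$. With cutoff $T$ the risk is $O(T^{2s+2}/Q+T^{-2s})$. Take $T=Q^{1/(4s+2)}$. ∎

For errors of Laplace type, $s=3/2$, the rate is $Q^{-3/4}$ with known shifts. It falls to $Q^{-3/8}$ with unknown shifts and symmetry, and to $Q^{-1/3}$ without symmetry.

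# 5 Conclusions

This manuscript determined, on two smoothness classes with $s>1$, how well a common density can be recovered from many shifted samples. An estimable shift reduces the samples to a single one, at no cost in rate, only while $Q=O(n^{s-1/2})$. Beyond that point the gain is logarithmic on $\mathcal F$. On $\mathcal G$ polynomial gains resume after a plateau, and the chain estimator attains them.

These limits concern the common shape. Translating an optimal estimate by the sample mean of unit $i$ estimates $f_i$ with risk $O(R+1/n)$, since $f'\in L^2$. Beyond the first row of Table 1 the term $1/n$ dominates this bound.

The estimators use $s$ and $A$, and those of Lemmas 2 and 3 were not designed for fast computation. Adaptation, smoothness $s\le1$, unknown scales, and higher dimensions are not treated here.
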